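# Theory of crowd cancellation by third-best imitation in a large competitive population with one-bit memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lo *et al.* found numerically that agents in a networked Minority Game do better by copying their second-best neighbor than their best [Phys. Rev. E **71**, 050101 (2005)]. We ask how far this idea can be taken. We consider two strategies per agent and sparse networks chosen independently of the strategies, and take the limit of many agents before that of long times. For one-bit memory we prove that copying the *third*-best gives the largest possible success rate, 1/2, on every bounded-degree network with a certain degree distribution. On the same networks the best and second-best rules stay below 0.432 and 0.483. For any memory, a suitable rank and degree distribution come arbitrarily close to 1/2, with probability arbitrarily close to one, if imitation begins after a finite delay.

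PACS numbers: 02.50.Le, 05.65.+b, 87.23.Ge, 89.65.Gh

---

A large population of short-memory agents plays the Minority Game (MG) [1] badly. On every second occurrence of a history a macroscopic crowd backs the previous winner and loses [2], so the mean success rate $\langle w\rangle$ stays well below its ceiling of $1/2$. Anghel *et al.* [3] discovered that a sparse network helps if each agent copies the best predictor in his neighborhood. Lo *et al.* [4] traced the effect to the segregation of agents into species, labelled by the Hamming distance $D$ between their two strategies. They ended with a numerical surprise: copying the *second*-best predictor helps considerably more. Why stop at second best? Can the choice of rank remove the crowd altogether?

We know of no theory for any rank beyond the first. The theories of Refs. [4,5] treat imitation of the best, and assume both the antipersistent dynamics [6] and coin-toss outcomes on the remaining turns. Antipersistence has been derived for an unconnected population containing every pair of strategies [7], while Ref. [8] explores the leadership structure of the networked game numerically. Known ways of suppressing the crowd include sometimes playing the worse strategy [9], diversifying the initial scores [10], and searching for a network that fits the given strategies [3].

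Here we show that rank and degree distribution suffice. All our results take $N\to\infty$ before the long-time limit. For memory $m=1$ and rank $k\le3$ we treat bounded-degree networks with minimum degree at least $8(k-1)$, and random networks with mean degree at least $8(k-1)$. In this class ranks one and two always leave a crowd. Rank three gives $\langle w\rangle>0.495$ on the random network of mean degree 16, and exactly $1/2$ for a particular mixture of three degrees. For general $m$ we obtain an approximate version, using a higher rank and an initial delay.

The mechanism has three parts. (i) The $D=0$ species rises to the top of the ranking, so imitators who aim slightly lower pick up its momentary *losers*, who form an anticrowd. (ii) Some of the turns usually treated as coin tosses are decided by the network, in a way that keeps the species in order. (iii) The remaining crowd can tend to zero without ever changing sign, so antipersistence survives.

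The model is that of Ref. [3] with a general rank. An odd number $N$ of agents choose actions $\pm1$, and the minority action is the outcome. If $A$ is the sum of the actions, a fraction $(1-|A|/N)/2$ of the agents win. We write $\langle w\rangle$ for the average of this fraction over the first $T$ turns. Each agent draws two strategies independently and uniformly from all maps of the $2^m$ histories to $\pm1$. His *prediction* comes from the strategy with more virtual points (VPs), with a fresh coin deciding ties. Strategies and predictors start at zero and gain one point whenever they are correct.

An agent of degree $n-1$ ranks the $n$ predictors in his neighborhood, his own included, breaking ties at random. He acts on the $k$th best, or on his own prediction if $n<k$. The network is independent of the strategies and has positive limiting mean degree. It is either a random network with link probability $p=c/N$, or any bounded-degree network whose degree fractions converge as $N\to\infty$.

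We first take $N\to\infty$. Suppose the agents are fed a prescribed sequence of outcomes. Their predictions and scores are then independent and identically distributed from agent to agent. Two agents with disjoint neighborhoods act independently, and almost all pairs are of this kind. By Chebyshev's inequality, $A/N$ converges in probability to a number $f$ determined by the sequence. There are finitely many sequences of length at most $T$, and the real game coincides with the prescribed one for the sequence that it produces. Hence, with probability tending to one, $A/N=f+o(1)$ on each of the first $T$ turns, and the outcome is $-\operatorname{sgn}f$ whenever $f\neq0$. When $f=0$ we allow either outcome.

To compute $f$, say that an agent *tosses* when his strategies are tied and disagree on the current history. On a toss his larger VP total rises by one, while his predictor gains a point with probability $1/2$. On any other turn these two quantities change equally. This is the usual accounting for follow-the-leader prediction [11]. Define an agent's *level* as the number of points by which his predictor trails the best strategy in the whole pool. After $K$ tosses, his level is the lag of his better strategy plus a binomial variable $Z(K)$ with law $b(K,j)=2^{-K}\binom Kj$.

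Let $U_j$ be the fraction of agents with level less than $j$. Give each agent of level $j$ a uniformly random position in $[U_j,U_{j+1}]$. The positions in a neighborhood are then independent and uniform on $[0,1]$, and the $k$th smallest is copied. Its density and tail are

$$g(u)=\Big\langle n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}\Big\rangle_n,\qquad G(u)=\int_u^1g, \tag{1}$$

where the average is over the degree distribution and terms with $n<k$ are replaced by $1$. The function $g$ is bounded and continuous. Let $r_j$ be its mean on $[U_j,U_{j+1}]$, with $r_j=g(U_j)$ for an empty level. A group of mass $q$ at level $j$ is copied by a fraction $qr_j$ of the population.

Let $\gamma$ be the mean of $g$ on $[\frac3{16},\frac14]$ and $\gamma_0$ its mean on $[0,\frac1{16}]$. We call $g$ *admissible* if

- (a) $g$ is strictly decreasing on $[\frac18,1]$;
- (b) $g\ge\gamma$ on $[\frac1{16},\frac18]$;
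- (c) $\gamma_0>g(\frac38)$.

Conditions (a) and (b) give, for every $u\ge\frac18$,

$$g\ge\min\{\gamma,g(u)\}\quad\text{on }[\tfrac1{16},u]. \tag{2}$$

*For $k\le3$, $g$ is admissible if all degrees are at least $8(k-1)$, or if the network is random with $c\ge8(k-1)$.* This is immediate for $k=1$, where $g$ is strictly decreasing. For the random network, $g=e^{-cu}(cu)^{k-1}[k+c(1-u)]/(k-1)!$ plus a constant that does not affect (a)–(c). This function, like each term of Eq. (1), is log-concave, with its maximum at or before $\frac18$ under the stated conditions. Thus (a) holds and (b) need only be checked at $\frac1{16}$. The boundary cases are:

| | $g(1/16)$ | $\gamma$ | $\gamma_0$ | $g(3/8)$ |
|---|---|---|---|---|
| $k=2,\ n=9$ | 2.86 | 2.79 | 1.68 | 1.01 |
| $k=3,\ n=17$ | 3.23 | 3.09 | 1.38 | 0.40 |
| $k=2,\ c=8$ | 2.88 | 2.51 | 1.75 | 1.05 |
| $k=3,\ c=16$ | 3.31 | 2.88 | 1.47 | 0.58 |

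Increasing $n$ or $c$ multiplies these functions by a decreasing factor, which preserves (a)–(c). Averaging over $n$ preserves them too.

We now set $m=1$ and assume that $g$ is admissible. Relabel actions and outcomes so that $+$ means repeating the last winning side and $-$ means switching. Let $\mu$ be the current history and $\nu$ the other one. Let $x_\mu$ and $x_\nu$ be the sums of the outcomes that have followed them. A turn is *even* if $x_\mu=0$ and *odd* if $x_\mu=\pm1$, and $\kappa$ denotes the number of nonzero components of $x$. Antipersistence means that each odd turn has outcome $-x_\mu$. While it lasts, the state $(x_\mu,x_\nu)$ moves as follows:

$$\begin{aligned}
&(0,0)\xrightarrow{+}(1,0)\xrightarrow{-}(0,0),\qquad (0,0)\xrightarrow{-}(0,-1),\\
&(0,-1)\xrightarrow{+}(1,-1)\xrightarrow{-}(-1,0)\xrightarrow{+}(0,0),\\
&(0,-1)\xrightarrow{-}(-1,-1)\xrightarrow{+}(0,-1).
\end{aligned}\tag{3}$$

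The $D=0$ agents never toss. The $D=1$ agents are of type $\mu$ or type $\nu$, according to the history on which their strategies differ, and they toss at each even visit to that history. The $D=2$ species also has two types. Type "$=$" holds $\{++,--\}$ and tosses in states $(0,0)$ and $(1,-1)$. Type "$\neq$" holds $\{+-,-+\}$ and tosses in $(0,0)$ and $(-1,-1)$.

Suppose $t$ turns have been completed, of which $v_0$, $v_+$ and $v_-$ were played in $(0,0)$, $(1,-1)$ and $(-1,-1)$. The toss counts obey

$$\begin{gathered}
K_==v_0+v_+,\qquad K_{\neq}=v_0+v_-,\\
K_\mu+K_\nu=v_0+v_++v_-+\mathbf 1_{\kappa=2}=(t+\kappa)/2 .
\end{gathered}\tag{4}$$

Diagram (3) gives $v_+\le v_0$, with strict inequality when $\kappa=2$. Also $|K_\mu-K_\nu|\le1$. Indeed, $K_\nu$ is the number of switches away from $\nu$, and $K_\mu-\mathbf 1_{x_\mu=1}$ is the number away from $\mu$. The first number exceeds the second by $0$ or $1$.

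When $\kappa=2$, write $M$ for the toss count of the $D=2$ type that is currently tied, and $M'$ for that of the other. On an odd turn the population then splits into the following groups. Each entry lists mass, level and *bias*, the bias being $x_\mu$ times the mean prediction at any given level.

| | $\kappa=1$ | $\kappa=2$ |
|---|---|---|
| $D=0$ | $(\frac18,0,1)$, $(\frac18,1,-1)$ | $(\frac1{16},0,1)$, $(\frac18,1,0)$, $(\frac1{16},2,-1)$ |
| type $\mu$ | $(\frac14,Z(K_\mu),1)$ | $(\frac14,Z(K_\mu+1),1)$ |
| type $\nu$ | $(\frac18,Z(K_\nu),1)$, $(\frac18,1+Z(K_\nu),-1)$ | as for $\kappa=1$ |
| $D=2$ | $(\frac18,Z(K_=),1)$, $(\frac18,Z(K_{\neq}),1)$ | $(\frac18,Z(M'),1)$, $(\frac18,1+Z(M),0)$ |

The levels in the even state $(0,-1)$ are those of the $\kappa=1$ column with $\mu$ and $\nu$ exchanged. Put $\delta_j=r_j-r_{j+1}$ and

$$h(K)=\sum_jb(K,j)\,r_j,\qquad \Delta(K)=\sum_jb(K,j)\,\delta_j=2[h(K)-h(K+1)]. \tag{5}$$

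The weights $r_j$ have two useful properties whenever $\kappa\ge1$. The first is that $\delta_j\ge0$ for $j\ge1$. This follows from (a), except for $j=1$ and $\kappa=2$. In that case level 2 starts at or beyond $\frac3{16}$ and has length at least $\frac1{16}$, so $r_2\le\min\{\gamma,g(U_2)\}$. Equation (2) gives $g\ge r_2$ on $[\frac1{16},U_2]$, and hence $r_1\ge r_2$.

The second is that $r_0>r_J$ whenever $U_J\ge\frac38$. Indeed $r_J\le g(U_J)\le g(\frac38)<\gamma_0$, while $U_1\ge\frac1{16}$ and $g\ge g(U_J)$ on $[\frac1{16},U_1]$ by Eq. (2). Consequently, if nonnegative numbers $c_j$ satisfy $c_j\ge c_0>0$ for $j<J$, where $U_J\ge\frac38$, then

$$\sum_jc_j\delta_j\ge c_0(r_0-r_J)>0. \tag{6}$$

Taking $c_j=b(K,j)$ and $J=K+1$ yields

$$\Delta(K)>0\quad\text{for all }K\ge K_{\min}\equiv\min(K_\mu,K_\nu). \tag{7}$$

The condition $U_{K+1}\ge\frac38$ can be read from the table. For $\kappa=1$ and $K\ge1$, the $D=0$ agents supply mass $\frac14$ and the $D=1$ agents at least $\frac18$. For $\kappa=1$ and $K=0$, the $D=0$ agents and the two $D=1$ types supply $\frac18$ each. For $\kappa=2$ we have $K_{\min}\ge1$, so the $D=0$ agents supply at least $\frac3{16}$. So does a $D=1$ type whose level is $Z(K_{\min}+1)$.

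We can now settle the even turns. In state $(0,0)$, $f=0$ by symmetry. In state $(0,-1)$ the contributions of $D=0$ and $D=1$ vanish by symmetry, but type "$=$" predicts $-$ and type "$\neq$" predicts $+$. Therefore

$$f=\tfrac18\,[h(K_{\neq})-h(K_=)]. \tag{8}$$

Suppose inductively that $|K_=-K_{\neq}|\le1$. Equation (4) gives $K_=+K_{\neq}\ge K_\mu+K_\nu$, so both counts are at least $K_{\min}$ and Eq. (7) applies to them. If $K_=<K_{\neq}$, then $f<0$ and the next state is $(1,-1)$, where "$=$" tosses. The opposite inequality leads to $(-1,-1)$, where "$\neq$" tosses. *The network forces the next toss on whichever $D=2$ type has tossed less.* Hence, for as long as the run follows diagram (3), we have $|K_=-K_{\neq}|\le1$ and $M'\in\{M,M+1\}$.

This balance orders the species. With $v_-=v_++O(1)$ and $v_+\le v_0$, Eq. (4) gives $v_0\ge t/6-O(1)$. The $D=1$ counts are therefore $t/4+O(1)$, while the $D=2$ counts are at least $t/3-O(1)$. Up to exponentially small overlaps, the species $D=0,1,2$ occupy the positions $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$.

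Moreover $\Delta(K)=O(K^{-1/2})$, since the $r_j$ are bounded and the laws of $Z(K)$ and $1+Z(K)$ differ by $O(K^{-1/2})$ in total variation. Thus Eq. (8) is $O(t^{-1/2})$. To the same accuracy, the groups within species $D=1$, and those within $D=2$, are copied in proportion to their masses. Summing the biases in the table, the crowd $F=x_\mu f$ on an odd turn is $B_\kappa+O(t^{-1/2})$, where

$$\begin{aligned}
B_1&=1-2G(\tfrac18)+\tfrac32G(\tfrac14)+\tfrac12G(\tfrac34),\\
B_2&=1-G(\tfrac1{16})-G(\tfrac3{16})+\tfrac32G(\tfrac14).
\end{aligned}\tag{9}$$

These estimates are uniform over the outcomes of the turns with $f=0$.

It remains to prove that antipersistence lasts. An asymptotic estimate is not enough, since we intend to set $B_1=B_2=0$. We show instead that *on every odd turn, $F>\min(0,B_\kappa)$.* We use the bathtub principle [12]: among functions $0\le\phi\le1$ of given integral, $\int\phi g$ is largest (smallest) when $\phi$ is the indicator of a set on which $g$ is largest (smallest).

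Consider $\kappa=1$. Let $W=[h(K_=)+h(K_{\neq})]/8$ be the fraction of agents who copy a $D=2$ agent. The table gives

$$\begin{aligned}
F&=\tfrac18(r_0-r_1)+\tfrac14h(K_\mu)+\tfrac18\Delta(K_\nu)+W,\\
1&=\tfrac18(r_0+r_1)+\tfrac14h(K_\mu)+\tfrac14h(K_\nu+1)+W.
\end{aligned}\tag{10}$$

If $r_0\ge r_1$, then $F>0$ by Eq. (7). Suppose that $r_0<r_1$. Equation (7) gives $h(K_\mu)\ge h(K_\nu+1)$, so subtracting half of the second line from the first leaves

$$F>\tfrac12+\tfrac1{16}(r_0-3r_1)+\tfrac12W .$$

By (a), $g\ge r_1>r_0$ on $[\frac18,U_1]$, so $r_0\ge8[1-G(\frac18)]$. Also by (a), $r_1\le8[G(\frac18)-G(\frac14)]$. Finally $W=\int\phi g$, where $\phi(u)$ is the share of $D=2$ agents in the level containing $u$, and $\int\phi=\frac14$. Since $\phi$ is constant on $[0,\frac1{16}]$, we may replace $g$ there by $\gamma_0$. Conditions (a)–(c) and the bathtub principle then give $W\ge G(\frac34)$. Substituting these three bounds yields $F>B_1$.

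For $\kappa=2$ the table gives

$$F=\tfrac1{16}(r_0-r_2)+\tfrac14h(K_\mu+1)+\tfrac18\Delta(K_\nu)+\tfrac18h(M'), \tag{11}$$

which is positive if $r_0\ge r_2$. Suppose that $r_0<r_2$. Subtracting half of the total weight as before,

$$\begin{aligned}
F&=\tfrac12+\tfrac1{32}(r_0-2r_1-3r_2)+R,\\
R&=\tfrac18[h(K_\mu+1)-h(K_\nu+1)+\Delta(K_\nu)]+\tfrac1{16}[h(M')-h(M)+\Delta(M)].
\end{aligned}\tag{12}$$

Since $g\ge r_2>r_0$ on $[\frac1{16},U_1]$, we have $r_0\ge16[1-G(\frac1{16})]$. We already know that $r_2\le\gamma=16[G(\frac3{16})-G(\frac14)]$. The $D=0$ agents of levels 1 and 2 have mass $\frac3{16}$ and lie in $[\frac1{16},1]$, so Eq. (2) and the bathtub principle give $2r_1+r_2\le16[G(\frac1{16})-G(\frac14)]$. Together these show that $F\ge B_2+R$.

The last bracket in Eq. (12) is at least $\Delta(M)/2>0$, because $M'\in\{M,M+1\}$. If $K_\mu\le K_\nu$, the first bracket is positive too, and we are done.

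The remaining case is $K_\mu=K_\nu+1\equiv K\ge2$. If $K\le5$, then $Z(K+1)\in\{1,2\}$ with probability at least $21/64$. Hence $h(K+1)\ge r_2/4$, and Eq. (11) is positive.

Let $K\ge6$. Equation (4) gives $2K-2=v_0+v_++v_-\le3v_0-1$, so $4\le v_0\le2K-2$. It also gives $M=K-1+\lfloor v_0/2\rfloor$, so $K+1\le M\le2K$. From Eq. (12),

$$\begin{gathered}
32R\ge4\Delta(K-1)-2\Delta(K)+\Delta(M)=\sum_jc_j\delta_j,\\
c_j=(6-8j/K)\,b(K,j)+b(M,j).
\end{gathered}\tag{13}$$

For $j\le K/2$ we have $c_j\ge c_0>0$. These levels contain all $D=0$ agents and at least half of type $\nu$, a mass of at least $\frac38$. By Eq. (6), $R>0$ will follow once we know that no $c_j$ is negative.

Only $j=K-d$ with $0\le d<K/4$ is in doubt. There we need $Q\equiv b(M,j)/b(K,j)\ge2-8d/K$. It suffices to show that $Q\ge1$ for $K\ge4d+1$ and $Q\ge2$ for $K\ge8d+1$. The ratio $b(M+1,j)/b(M,j)$ decreases with $M$, so we need only check $M=K+1$ and $M=2K$. In the first case $Q=(K+1)/(2d+2)$, and both bounds hold. In the second,

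$$Q=2^{-d}\prod_{i=d+1}^{K}\frac{K+i}{2i},$$

where every factor in the product is at least one. For $d=0$ the first factor exceeds 2. For $d\ge1$, keep the factors with $i\le3d$. Their logarithms are convex in $i$, so Jensen's inequality gives

$$Q\ge\Big[\tfrac12\Big(\tfrac12+\frac K{4d+1}\Big)^2\Big]^d .$$

The square bracket is at least $9/8$ for $K\ge4d+1$, and exceeds 2 for $K\ge8d+1$. This completes the proof that $F>\min(0,B_\kappa)$.

If $B_1,B_2\ge0$, induction on $t$ now keeps the run on diagram (3). Up to $O(1)$, half of the turns are odd, and $v_++v_-\le t/3+O(1)$ of these have $\kappa=2$. If instead $B_1<0$, a run that stayed on the diagram would still have at least $t/6-O(1)$ odd turns with $\kappa=1$. At sufficiently late ones $F<0$, which contradicts antipersistence. We have reached our main formal result.

**Theorem 1.** *Let $m=1$ and let $g$ be admissible. If $B_1,B_2\ge0$, then for every fixed $T$, with probability tending to one as $N\to\infty$, the first $T$ turns are antipersistent and*

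$$\langle w\rangle=\tfrac12-\tfrac14\big[(1-\theta)B_1+\theta B_2\big]+O(T^{-1/2}). \tag{14}$$

*Here $\theta\in[0,\frac23]$ is, to within $O(1/T)$, the fraction of the run's odd turns that have $\kappa=2$. The error constant depends only on $g$. If $B_1<0$, then with probability tending to one antipersistence fails within a time independent of $N$.*

We do not determine $\theta$, but Eq. (14) confines the long-time success rate to a narrow range without it. As a check, letting $c\to0$ at $k=1$ gives $B_1=\frac12$ and $B_2=\frac38$. The coin-toss value $\theta=\frac12$ then gives $25/64$, which is the population average of the rates $\frac12,\frac38,\frac5{16}$ in Ref. [4]. Evaluating Eq. (9) in other cases gives:

| $k$ | network | $B_1$ | $B_2$ | long-time $\langle w\rangle$ |
|---|---|---|---|---|
| 1 | random, $c=3$ | 0.3418 | 0.2912 | 0.414 to 0.423 |
| 2 | random, $c=8$ | 0.1309 | 0.1216 | 0.467 to 0.469 |
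| 3 | random, $c=16$ | 0.0166 | 0.0128 | 0.495 to 0.497 |
| 3 | all degrees 16 | −0.0363 | −0.0249 | antipersistence fails |
| 3 | all degrees 17 | −0.0072 | −0.0151 | antipersistence fails |
| 3 | all degrees 63 | 0.9801 | 0.7711 | 0.254 to 0.290 |

The vector $(B_1,B_2)$ is linear in the degree distribution. In the last three rows the slopes $B_2/B_1$ are $0.69$, $2.09$ and $0.79$. The third lies strictly between the other two, so the negative of the third vector is a positive combination of the first two. Hence there is a unique mixture of these degrees with $B_1=B_2=0$.

**Corollary.** *Let $m=1$ and $k=3$. There are fractions, approximately $0.701$, $0.271$ and $0.028$, with the following property. On every network that is independent of the strategies and has degrees $16$, $17$ and $63$ in these limiting proportions, $\langle w\rangle\to\frac12$ in probability as $N\to\infty$ and then $T\to\infty$.*

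The first two ranks cannot do this on any network with admissible $g$. For every $n$, Eq. (9) gives $B_1\ge0.30$ and $B_2\ge0.26$ when $k=1$, and $B_1,B_2\ge0.07$ when $k=2$. For $n\le15$ this is direct evaluation. The minima of $B_1$ and $B_2$ are $0.301$ ($n=3$) and $0.266$ ($n=4$) for $k=1$, and $0.076$ ($n=9$) and $0.077$ ($n=10$) for $k=2$. For $n\ge16$ it follows from $B_1\ge1-2G(\frac18)$ and $B_2\ge1-G(\frac1{16})-G(\frac3{16})$, whose right-hand sides increase with $n$.

By linearity and Theorem 1, following the best leaves the long-time success rate below $0.432$ on all the networks of our model. Following the second-best leaves it below $0.483$ whenever all degrees are at least 8, or the network is random with $c\ge8$.

Finally we turn to longer memories. Here we prove less: the cancellation is approximate, and the agents first play without the network.

**Theorem 2.** *For every $m$ and $0<\epsilon<1$ there are a rank $k$, a degree distribution of finite support and a delay $T_0$ with the following property. Let the agents act on their own predictions for $T_0$ turns, and thereafter follow rank $k$ on a bounded-degree network with this distribution. Then for every fixed $T$ and all large $N$, with probability at least $1-\epsilon$, more than $(\frac12-\epsilon)N$ agents win on each turn $t$ with $T_0<t\le T$.*

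To prove this, put $P=2^m$, and let $\rho=2^{-P}$ be the mass of the $D=0$ species. Return to the original labels $\pm1$, and again let $x_\mu$ be the sum of the outcomes that have followed history $\mu$. Antipersistence keeps $x$ in the finite set $\{0,\pm1\}^P$.

Suppose for the moment that the $D=0$ agents occupy exactly the positions $[0,\rho]$. On an even turn their mean prediction is zero at each level. On an odd turn those at level $j$ have bias $1-2j/\kappa$. As a function of position, this bias is nonincreasing, nonconstant, bounded by one and of mean zero. Its integral against the density

$$g_*(u)=\rho^{-1}\big[1+\epsilon(1-2u/\rho)\big],\qquad 0\le u\le\rho,$$

therefore lies in $(0,\epsilon/2]$.

Draw $y$ from $g_*$ and set $n=\min(\lceil k/y\rceil,k^2)$. As $k\to\infty$, the $k$th smallest of $n$ uniform positions converges to $y$ in probability. Hence $G$ converges to the tail of $g_*$, and in particular $G(\rho)\to0$. We can therefore fix $k$ so that, in every state and whatever the $D>0$ agents predict, $|f|<\epsilon$, with $x_\mu f>0$ on odd turns.

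By continuity these strict inequalities survive if a sufficiently small mass of $D>0$ agents has level at most $P$. This is so once every $D>0$ agent has tossed some fixed number $K_*$ of times. Toss counts never decrease, so from then on the run stays antipersistent with $|f|<\epsilon$.

It remains to collect $K_*$ tosses during the delay. Let $\xi$ be half the difference of an agent's two strategies, so that he tosses when $\xi\cdot x=0$ and $\xi_\mu\neq0$. Without links, $f$ is the mean of $\xi_\mu\operatorname{sgn}(\xi\cdot x)$. This vanishes on even turns. On odd turns $x_\mu f$ is half the mean of $\operatorname{sgn}(1+S)$, where $S$ is a symmetric integer variable with an atom at zero. This is positive, so the delay is antipersistent with probability tending to one.

On an even turn, $A$ is a sum of order $N$ fresh coins plus a term fixed by the state and the strategies. The latter is a sum of $N$ independent centered variables bounded by one. For a suitable $C$, with probability at least $1-\epsilon/3$, it is at most $C\sqrt N$ in magnitude in all the finitely many even states. On this event the central limit theorem gives each outcome a conditional probability of at least some $\eta>0$, independent of $N$.

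In any stretch of turns, the two outcomes following a given history occur equally often to within 2. A history seen $V$ times thus has each successor seen at least $V/2-2$ times. Any history leads to any other in $m$ steps, so there is an $\ell$ such that every $\ell$ consecutive turns contain all histories.

Now fix $\xi\neq0$ with, say, $\xi\cdot x\ge0$. Suppose that for $\ell$ turns each even turn with $\xi_\mu\ne0$ has outcome $-\xi_\mu$. Every visit to a history $\mu$ then leaves $\xi_\mu x_\mu\le0$. Hence $\xi\cdot x$, which moves in unit steps, reaches zero, and a toss follows within $\ell$ further turns. Each type therefore tosses in each block of $2\ell$ turns with conditional probability at least $\eta^\ell-o(1)$. There are finitely many types, so for large $T_0$ they all reach $K_*$ tosses, except with probability at most $\epsilon/3+o(1)$. This proves Theorem 2.

Our results concern the crowd of order $N$. They do not describe the fluctuations of order $\sqrt N$, or the limit $T\to\infty$ at fixed $N$. We also leave open the second-best rule at low degree, the dynamics after antipersistence fails, and whether exact cancellation without a delay is possible for $m\ge2$.

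---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca, and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999). The advantage of holding two similar strategies is noted by R. Manuca, Y. Li, R. Riolo, and R. Savit, adap-org/9811005.

[3] M. Anghel, Z. Toroczkai, K. E. Bassler, and G. Korniss, Phys. Rev. Lett. **92**, 058701 (2004).

[4] T. S. Lo, K. P. Chan, P. M. Hui, and N. F. Johnson, Phys. Rev. E **71**, 050101 (2005); cond-mat/0409140. We take the species picture and the variable $\kappa$ from this work and Ref. [5].

[5] T. S. Lo, H. Y. Chan, P. M. Hui, and N. F. Johnson, Phys. Rev. E **70**, 056102 (2004). There the agents compare strategy scores rather than predictor scores.

[6] P. Jefferies, M. L. Hart, and N. F. Johnson, *Deterministic dynamics in the Minority Game*, cond-mat/0103259.

[7] G. Acosta, I. Caridi, S. Guala, and J. Marenco, *The Full Strategy Minority Game*, arXiv:1101.5828.

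[8] T. Clemson and T. S. Evans, *The emergence of leadership in social networks*, arXiv:1106.0296.

[9] A. Cavagna, J. P. Garrahan, I. Giardina, and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999); M. Hart, P. Jefferies, N. F. Johnson, and P. M. Hui, cond-mat/0004063. The crowd–anticrowd picture is due to N. F. Johnson, M. Hart, and P. M. Hui, Physica A **269**, 1 (1999).

[10] K. Y. M. Wong *et al.*, *Diversity and adaptation in large population games*, cond-mat/0308061.

[11] See, e.g., N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games* (Cambridge University Press, 2006).

[12] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. (American Mathematical Society, 2001), Theorem 1.14.
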